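# The Exact Price of Tractable Risk Certificates under Minimum Discriminating Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** A common model of distribution shift identifies the test distribution with the I-projection of the training distribution onto known moment constraints. We determine how much extra data is needed to certify the test risk in this model in polynomial time. Suppose that the constraints are equalities and that the importance weights lie in $[a,b]$. We give a convex distributionally robust program that matches any valid certificate, at the same exponential confidence level, using $b/a$ times as many samples. We then prove that no polynomial-time method achieves a smaller factor unless $\mathsf{NP}\subseteq\mathsf{BPP}$, although every factor above one is achievable without a time limit. The lower bound already holds for known subgroup proportions and a 0–1 loss. If a single interval constraint is allowed, it rules out every constant factor. The upper bound rests on a sharp data-processing inequality for I-projections, which also repairs the out-of-sample guarantee of Sutter, Krause and Kuhn.

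## 1 Introduction

Training data often misrepresent the population on which a model will be used, while some statistics of that population, such as census proportions, are known. A standard response is to reweight the data as little as possible, in relative entropy, until the statistics match. This is called raking in survey sampling [10], entropy balancing in causal inference [15], and in general the principle of *minimum discriminating information* (MDI). Before deploying the resulting model, one wants a *certificate*: an upper confidence bound on its risk under the shifted distribution.

Sutter, Krause and Kuhn [20] asked for a certificate that fails with exponentially small probability, is the least conservative one to do so, and can be computed efficiently. Without a shift, distributionally robust optimization (DRO) over a relative entropy ball has all three properties [22]. Their method, MDI-DRO, centers the same ball at the I-projection of the empirical distribution. Its analysis applies the data-processing inequality to the I-projection, which is not a Markov kernel, and the claimed guarantee fails (Example 3.2).

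We show that under standard complexity assumptions no method has all three properties, and we find the exact loss that tractability imposes. Once its radius is multiplied by the largest importance weight, MDI-DRO is valid and incurs exactly this loss in the worst case.

**Contributions.**

- We prove a *sharp data-processing inequality*: I-projection onto a convex set expands relative entropy by at most the largest importance weight. This gives a corrected MDI-DRO method with finite-sample guarantees.
- Under equality constraints with weights in $[a,b]$, the corrected method needs at most $b/a$ times as many samples as *any* valid certificate.
- Our main result is that the factor $b/a$ is *optimal among all polynomial-time methods*, for all $0<a<1<b$ and every confidence exponent, unless $\mathsf{NP}\subseteq\mathsf{BPP}$.
- Under the same assumption, *one interval constraint* makes the price of tractability unbounded, even if all weights are arbitrarily close to one.

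All proofs are in the Appendix (Section 6).

## 2 Related work

The optimality of relative entropy DRO is due to Van Parys, Mohajerin Esfahani and Kuhn [22] and has its roots in Hoeffding's tests [17]. It has been extended to other data processes [21] and other confidence regimes [5]. For off-policy evaluation, Li, Kuhn and Sutter [18] obtain an optimal estimator by building the ambiguity set first and shifting it afterwards. Our benchmark (3.2) is the same construction, and we claim no novelty for its statistical optimality. They note that their program belongs to a class of problems that is NP-hard in general. This leaves room for a different, tractable estimator that is almost as good. For MDI shifts we exclude that possibility, with the exact constant.

Raking and entropy balancing have a well-developed asymptotic theory [2, 23], as does empirical likelihood DRO [11]. These works do not address computational lower bounds. Stability of entropic projections under changes of the cost has been studied in optimal transport [12]. We are not aware of an earlier statement of Theorem 4.1, whose proof builds on Csiszár's Pythagorean inequality [9]. Proposition 4.1 combines it with a known mixture argument [1, 7].

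Comparing sample sizes at a common exponential confidence level goes back to Bahadur [4]. Gaps between statistical and computational efficiency are often derived from average-case conjectures [6], whereas ours follows from the worst-case hardness of Label Cover [3, 13, 19]. The benchmark is a bilevel program, and such programs are known to be hard in general [16]. That fact alone gives no bound on sample sizes in terms of the weights.

## 3 Problem statement and motivating examples

Let $\Xi$ and $\Theta$ be compact metric spaces. Let the loss $L:\Theta\times\Xi\to[0,1]$ and the feature map $\psi:\Xi\to\mathbb R^d$ be continuous, and let $E\subset\mathbb R^d$ be compact and convex. Put
$$R(\theta,Q)=\mathbb E_Q[L(\theta,\xi)],\qquad \Pi=\{Q:\mathbb E_Q[\psi]\in E\},\qquad f(P)=\arg\min_{Q\in\Pi}\mathsf D(Q\|P),$$
where $\mathsf D$ is the relative entropy. We observe $N$ independent samples from an unknown training distribution $P$, with empirical distribution $\widehat P_N$. The test distribution is the I-projection $f(P)$.

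**Definition 3.1 (Supporting weight).** A continuous function $w:\Xi\to(0,\infty)$ is a *supporting weight* for $P$ if $wP\in\Pi$ and
$$\mathbb E_Q[\log w]\ge \mathbb E_{wP}[\log w]\qquad\forall Q\in\Pi. \tag{3.1}$$

Since $\mathsf D(Q\|P)=\mathsf D(Q\|wP)+\mathbb E_Q[\log w]$, a supporting weight satisfies $f(P)=wP$. If the dual of the projection problem has a solution $z$, then the exponential tilt $w\propto\exp(-z^\top\psi)$ is a supporting weight.

For a distribution $P'$ with supporting weight $w$, we consider two predictors of the test risk:
$$U_r(\theta,P')=\sup\{R(\theta,f(P)):\mathsf D(P'\|P)\le r\}, \tag{3.2}$$
$$R^+_r(\theta,P')=\sup\Big\{R(\theta,Q):Q\in\Pi,\ \mathsf D(f(P')\|Q)\le r\max_\Xi w\Big\}. \tag{3.3}$$
Both are set to $1$ if $P'$ has no supporting weight. The first is the statistical benchmark and is nonconvex. The second is a convex program. Deleting the factor $\max_\Xi w$ from it gives the MDI-DRO predictor $R^\star$ of [20].

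**Example 3.1 (Raking).** Suppose that the population proportions of $d$ possibly overlapping subgroups are known. Then $\psi$ lists the subgroup indicators and $E$ is a single point. The weight is large on under-sampled cells and small on over-sampled ones. If a proportion is only known to lie in a range, the corresponding factor of $E$ is an interval. All our hard instances have this form.

**Example 3.2 (I-projection can expand relative entropy).** Let $\Xi=\{1,2,3\}$, $\psi=(\frac12,\frac12,-\frac12)$, $E=[-0.1,0.1]$ and $L=(1,0,0)$. Take
$$P=(0.009,\,0.001,\,0.99),\qquad P'=(0.005,\,0.005,\,0.99).$$
Then $f(P)=(0.36,0.04,0.6)$ and $f(P')=(0.2,0.2,0.6)$. The largest weight is $40$, and
$$\mathsf D(f(P')\|f(P))=40\,\mathsf D(P'\|P),\qquad \mathsf D(P'\|P)=0.005\log\tfrac{25}9<0.0052 .$$
For $r=0.02$, Pinsker's inequality gives $R^\star(f(P'))\le0.3$, while the true risk is $0.36$. As $f$ is continuous near $P'$, Sanov's theorem shows that $R^\star(f(\widehat P_N))+0.05$ underestimates the risk with probability at least $e^{-0.0052N}$ for large $N$. The rate $r$ asserted in [20, Theorem 4.1] is therefore not attained.

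To discuss running times we use *finite instances* $\mathcal I=(\Xi,\Theta,L,\psi,E)$. Here $\Xi$ and $\Theta$ are finite, $L$ and $\psi$ are rational tables, $E$ is a product of rational points and intervals, and $\Pi$ contains a distribution of full support. We write $|\mathcal I|$ for the encoding length and $n=|\Xi|$.

Training distributions on finite instances have full support, and $p_{\min}=\min_\xi P(\xi)$. Then $f(P)$ has full support, and first-order optimality shows that $w_P=f(P)/P$ is a supporting weight. If $E$ is a point, then $f(P)$ lies in the relative interior of $\Pi$, so (3.1) holds with equality.

**Definition 3.2 (Certificate).** A certificate is a possibly randomized rule that maps a finite instance, a rational $t>0$ and $N$ samples to a decision $\widehat\theta$ and a number $\widehat J$. It is *valid* if
$$P^N\big(R(\widehat\theta,f(P))>\widehat J\big)\le e^{-t} \tag{3.4}$$
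for all $\mathcal I$, $P$, $N$ and $t$. It is *tractable* if it runs in time polynomial in the length of its input.

**Definition 3.3 (Competitiveness).** A certificate is *$c$-competitive at rate $r$* on a class $\mathcal C$ of pairs $(\mathcal I,P)$ if for every $\varepsilon>0$ there is a polynomial $N_0$ such that the following holds for all $(\mathcal I,P)\in\mathcal C$, $\tau\in\mathbb R$ and $N\ge N_0(|\mathcal I|+1/p_{\min})$. If some valid certificate, given $t=rN$ and $N$ samples from $P$, returns $\widehat J\le\tau$ with probability at least $1/2$, then the given certificate, with the same $t$ and $\lceil cN\rceil$ samples, returns $\widehat J\le\tau+\varepsilon$ with probability at least $1-\varepsilon$.

The competitor has unlimited computing power and may be tailored to $P$. Throughout, $0<a<1<b$, $c\ge1$ and $r>0$ are rational constants. Let $\mathcal C_=(a,b)$ be the class of pairs for which $E$ is a point and $a\le w_P\le b$. Let $\mathcal C_\ge(a,b)$ be the larger class in which one factor of $E$ may be an interval.

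**Main results.** Assume that $\mathsf{NP}\not\subseteq\mathsf{BPP}$.

1. *Unlimited computation.* One valid certificate is $c$-competitive on all finite instances for every $c>1$ (Proposition 4.2).
2. *Equality constraints.* The least $c$ for which a valid tractable certificate is $c$-competitive on $\mathcal C_=(a,b)$ is exactly $b/a$. It is attained by (3.3) (Theorems 5.1 and 5.2).
3. *Interval constraints.* For all sufficiently small $r$, no valid tractable certificate is $c$-competitive on $\mathcal C_\ge(a,b)$ for any finite $c$ (Theorem 5.2).

## 4 Statistical guarantees

We begin with the inequality that replaces data processing, together with a converse.

**Theorem 4.1 (Data processing for I-projections).** *Let $w$ be a supporting weight for $P'$.*

*(a) If $\mathsf D(P'\|P)<\infty$, then $f(P)$ exists and*
$$\mathsf D(f(P')\|f(P))\le \big(\max_\Xi w\big)\,\mathsf D(P'\|P).$$

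*(b) If $\mathbb E_Q[\log w]$ is constant on $\Pi$, then every $Q\in\Pi$ equals $f(P)$ for some $P$ with*
$$\big(\min_\Xi w\big)\,\mathsf D(P'\|P)\le \mathsf D(f(P')\|Q).$$

Example 3.2 attains equality in (a). The constant depends only on $P'$, so it is observable when $P'=\widehat P_N$. It does not involve the dimension or the conditioning of the features. The next statement is immediate.

**Corollary 4.1 (Approximation of the benchmark).** *We have $U_r\le R_r^+$. In case (b), with $\kappa=\max w/\min w$,*
$$U_r(\theta,P')\le R^+_r(\theta,P')\le U_{\kappa r}(\theta,P').$$

Part (a) also restores the out-of-sample guarantee on general compact spaces.

**Proposition 4.1 (Out-of-sample guarantee).** *If $P$ has a supporting weight, then for all $\theta$, $r$ and $N$,*
$$P^N\big(R(\theta,f(P))>R^+_r(\theta,\widehat P_N)\big)\le e\,(N+1)^{d+3}e^{-rN}.$$
*Moreover, for every $\varepsilon>0$, the probability that $R(\theta,f(P))>R_r^+(\theta,\widehat P_N)+\varepsilon$ for some $\theta\in\Theta$ is at most $e^{-rN+o(N)}$.*

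From now on all instances are finite, and we put
$$r_N=\frac{t+n\log(N+1)}{N}.$$
We need the optimality of $U_r$ in a form that is uniform over instances.

**Proposition 4.2 (Statistical benchmark).** *Fix $0<r'<r''$ and $\varepsilon\in(0,\frac14]$. There is $C=C(r',r'',\varepsilon)$ such that, for $N\ge C/p_{\min}^2$, each of the following bounds holds with $P^N$-probability at least $1-\varepsilon$.*

*(a) If $t\ge r''N$, $\mathsf D(P\|\widetilde P)\le r'$, and a certificate satisfies (3.4) at $\widetilde P$, then $\widehat J\ge R(\widehat\theta,f(\widetilde P))$.*

*(b) If $t\ge r''N$ and a certificate is valid, then $\widehat J\ge\min_\theta U_{r'}(\theta,P)-\varepsilon$.*

*(c) If $t\le r'N$, then the certificate that minimizes $U_{r_N}(\cdot,\widehat P_N)$ satisfies $\widehat J\le\min_\theta U_{r''}(\theta,P)$.*

*The certificate in (c) is valid, and it is $c$-competitive at every rate for every $c>1$.*

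## 5 Efficient computation

Problem (3.3) differs from MDI-DRO only in its radius, so it is a convex program of the same form as in [20]. The following version accounts for rounding errors, so that validity holds exactly.

> **Algorithm 1: MDI-DRO with inflated radius**
>
> **Step 1.** If $N=1$ or $\widehat P_N$ lacks full support, return $\widehat J=1$ and any $\theta$. Otherwise compute a rational $\widetilde Q\in\Pi$ with $\|\widetilde Q-f(\widehat P_N)\|_\infty\le N^{-2}$. If $\min\widetilde Q<1/N$, return $\widehat J=1$ and any $\theta$.
>
> **Step 2.** Set $W=(1+1/N)\max(\widetilde Q/\widehat P_N)$. Let $\rho$ be $(Wr_N+2/N)/(1-1/N)$, rounded up by at most $1/N$.
>
> **Step 3.** For each $\theta$, approximate $\max\{R(\theta,Q):Q\in\Pi,\ \mathsf D(\widetilde Q\|Q)\le\rho\}$ from above to within $1/N$. Return the smallest value and its $\theta$.

**Theorem 5.1 (Upper bound).** *Algorithm 1 is valid and tractable. It is $(b/a)$-competitive on $\mathcal C_=(a,b)$ at every rate $r$.*

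The algorithm does not use $a$ or $b$. It treats every sample as if it came from the most under-sampled cell, even when the risk appears to depend only on over-sampled cells. Our main theorem shows that no tractable method can avoid this loss.

**Theorem 5.2 (Matching lower bound).** *Suppose that a valid tractable certificate is $c$-competitive at rate $r$*

*(a) on $\mathcal C_=(a,b)$, for some $c<b/a$ and some $r>0$, or*

*(b) on $\mathcal C_\ge(a,b)$, for some finite $c$ and some $r<\bar r$, where $\bar r>0$ depends only on $a$ and $b$.*

*Then $\mathsf{NP}\subseteq\mathsf{BPP}$. This remains true if $\Theta$ is a singleton, $\psi$ and $L$ take values in $\{0,1\}$, and the tractable certificate must satisfy (3.4) only when $1/B\le w_P\le B$, for a sufficiently large constant $B=B(a,b,c,r)$.*

The last clause shows that the hardness is not caused by alternatives with unbounded weights. The theorem follows from a gap version of the benchmark problem. We drop $\theta$ from the notation.

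**Proposition 5.1 (Hardness of the benchmark).** *For the class and the constants of Theorem 5.2(a) or (b), there are constants $r_{\rm no}>r$, $r_{\rm yes}\in(0,r/c)$, $\tau$, $g>0$ and $B$ such that it is NP-hard to distinguish pairs $(\mathcal I,P)$ in the class of the following two kinds.*

- *No: $U_{r_{\rm no}}(P)\le\tau$.*
- *Yes: some $\widetilde P$ with weights in $[1/B,B]$ satisfies $\mathsf D(P\|\widetilde P)\le r_{\rm yes}$ and $R(f(\widetilde P))\ge\tau+2g$.*

*In these pairs $\psi$ and $L$ are $\{0,1\}$-valued, $P$ is rational, and $1/p_{\min}$ is polynomial in $|\mathcal I|$.*

In case (a), the true shift merely reweights two groups, by $a$ and by $b$. The loss is carried by the first group. That group is over-sampled, so any change to it is easy to detect. The second group contains many light cells that encode a Label Cover game. Suppressing some of them steers the I-projection toward a labeling of the game. If the labeling satisfies all edges, the moment constraints transmit this change to the first group and raise the risk. This indirect route is cheaper in relative entropy by a factor arbitrarily close to $b/a$. A tractable certificate cannot tell whether the route exists, so it must guard against it.

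**Remark 5.1 (Scope).** The factor $b/a$ is a worst case over the class, in the exponential confidence regime of [20, 22]. The number of constraints grows along the hard instances. We claim no lower bound for fixed $d$.

## 6 Appendix

### 6.1 Proofs of Section 4

**Proof of Theorem 4.1.** Let $Q'=wP'=f(P')$ and $\chi(u)=u\log u-u+1\ge0$.

(a) Put $u=\mathrm dP'/\mathrm dP$. Then
$$\mathsf D(Q'\|P)=\mathbb E_{Q'}[\log w]+\mathbb E_P[wu\log u]<\infty .$$
The set $\Pi$ is convex and closed in total variation. By [9, Theorems 2.1 and 2.2], $Q=f(P)$ exists and
$$\mathsf D(Q'\|Q)\le\mathsf D(Q'\|P)-\mathsf D(Q\|P).$$
The Donsker–Varadhan inequality, (3.1) and $\log x\le x-1$ give
$$\mathsf D(Q\|P)\ge\mathbb E_Q[\log w]-\log\mathbb E_P[w]\ge\mathbb E_{Q'}[\log w]-\mathbb E_P[w]+1 .$$
Since $\mathbb E_P[wu]=1$, the three displays combine to
$$\mathsf D(Q'\|Q)\le\mathbb E_P[w\chi(u)]\le(\max w)\,\mathbb E_P[\chi(u)]=(\max w)\,\mathsf D(P'\|P).$$

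(b) Put $Z=\mathbb E_Q[1/w]$ and $P=Q/(Zw)$. Then $Zw$ is a supporting weight for $P$, so $f(P)=Q$. We may assume that $\mathsf D(Q'\|Q)<\infty$. With $u=\mathrm dQ'/\mathrm dQ$ we have $\mathrm dP'/\mathrm dP=Zu$ and $\mathbb E_Q[u/w]=1$. Hence
$$\mathsf D(P'\|P)=\mathbb E_Q\Big[\frac{u\log u}{w}\Big]+\log Z\le\mathbb E_Q\Big[\frac{\chi(u)}{w}\Big]\le\frac{\mathsf D(Q'\|Q)}{\min w}.\qquad\square$$

**Proof of Proposition 4.1.** Let $w$ be a supporting weight for $P$. Let $h:\Xi\to\mathbb R^{d+3}$ be the map $(w,\,w\psi,\,w\log w,\,wL(\theta,\cdot))$ minus its $P$-mean.

If $\mathbb E_{\widetilde P}[h]=0$, then $w$ is also a supporting weight for $\widetilde P$, and $R(\theta,f(\widetilde P))=R(\theta,f(P))$. By Corollary 4.1, it suffices to find such a $\widetilde P$ with $\mathsf D(\widehat P_N\|\widetilde P)\le r$, outside an event of the stated probability.

Let $S=h(\operatorname{supp}P)$. If $S=\{0\}$, take $\widetilde P=\widehat P_N$. Otherwise work in the span of $S$ and define
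$$\Lambda=\{\lambda:1+\lambda^\top s\ge0\ \ \forall s\in S\}.$$
This is a closed convex neighborhood of $0$. It is bounded, because a recession direction $\lambda$ would make $\lambda^\top h$ nonnegative with mean zero, and hence zero on $\operatorname{supp}P$.

Let $h_1,\dots,h_N$ be the values of $h$ at the samples, and let $\lambda^*$ maximize $M(\lambda)=\prod_i(1+\lambda^\top h_i)$ over $\Lambda$. The average of $M$ over $\Lambda$ has expectation one. On the set $(N\lambda^*+\Lambda)/(N+1)$, whose relative volume is at least $(N+1)^{-(d+3)}$, we have $M\ge M(\lambda^*)/e$. By Markov's inequality, $M(\lambda^*)\le e^{rN}$ except with probability $e(N+1)^{d+3}e^{-rN}$.

Now put
$$p_i=\frac1{N(1+\lambda^{*\top}h_i)},\qquad G=\sum_ip_ih_i,\qquad s_0=\lambda^{*\top}G=1-\sum_ip_i .$$
Optimality gives $\lambda^\top G\le s_0$ on $\Lambda$. Thus $s_0\ge0$, and $s_0=0$ forces $G=0$. If $s_0>0$, the bipolar theorem and $0\in\operatorname{conv}S$ give $-G/s_0\in\operatorname{conv}S$. In both cases there is a distribution $\nu$ for which $\widetilde P=\sum_ip_i\delta_{\xi_i}+s_0\nu$ satisfies $\mathbb E_{\widetilde P}[h]=0$. Moreover, $\mathsf D(\widehat P_N\|\widetilde P)\le N^{-1}\log M(\lambda^*)\le r$.

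The second claim follows by a union bound over a finite $\varepsilon/2$-net of $\{L(\theta,\cdot):\theta\in\Theta\}$ in the supremum norm. $\square$

The remaining proofs use three elementary facts on finite spaces. First, let $S$ and $Q$ have full support, and let $S'$ be a distribution with $|S'-S|\le\zeta S$ pointwise, where $\zeta<1$. Since $\mathbb E_S|\log(S/Q)|\le\mathsf D(S\|Q)+2$, we have
$$\big|\mathbb E_{S'}[\log(S/Q)]-\mathsf D(S\|Q)\big|\le\zeta\,(\mathsf D(S\|Q)+2), \tag{6.1}$$
and consequently
$$\mathsf D(S'\|Q)\ge\mathbb E_{S'}[\log(S/Q)]\ge(1-\zeta)\,\mathsf D(S\|Q)-2\zeta. \tag{6.2}$$
Second, by Chebyshev's inequality and $n\le1/p_{\min}$, the event $T_\zeta=\{|\widehat P_N-P|\le\zeta P\}$ satisfies
$$P^N(T_\zeta^c)\le(N\zeta^2p_{\min}^2)^{-1}. \tag{6.3}$$
Third, the method of types [8, Theorem 11.2.1] gives
$$P^N\big(\mathsf D(\widehat P_N\|P)>r_N\big)\le(N+1)^ne^{-Nr_N}=e^{-t}. \tag{6.4}$$

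**Proof of Proposition 4.2.** Let $\beta=(r''-r')/2$ and $\zeta=\beta/(r''+2)$. For large $C$, (6.3) gives $P^N(T_\zeta^c)\le\varepsilon/2$.

(a) By (6.1), the likelihood ratio of $P^N$ to $\widetilde P^N$ is at most $e^{N(r'+\beta)}$ on $T_\zeta$. Hence
$$P^N\big(T_\zeta\cap\{\widehat J<R(\widehat\theta,f(\widetilde P))\}\big)\le e^{N(r'+\beta)-t}\le e^{-\beta N}, \tag{6.5}$$
which is at most $\varepsilon/2$ for large $C$.

(b) The set $\{f(\widetilde P):\mathsf D(P\|\widetilde P)\le r'\}$ contains an $\varepsilon$-net in $\ell_1$ of size at most $(1+2/\varepsilon)^n$. Sum (6.5) over the net and use $N\ge Cn$.

(c) For large $C$ we have $r_N\le r'+\beta$, because $n\le\sqrt{N/C}$. On $T_\zeta$, (6.2) shows that $\mathsf D(P\|\widetilde P)>r''$ implies $\mathsf D(\widehat P_N\|\widetilde P)>r''-\beta\ge r_N$. Thus $U_{r_N}(\cdot,\widehat P_N)\le U_{r''}(\cdot,P)$.

Validity follows from (6.4). For competitiveness, fix $s\in(r/c,r)$. If a competitor reaches $\tau$ with probability at least $1/2$, then (b) gives $\tau\ge\min_\theta U_s(\theta,P)-\varepsilon$. Now apply (c) with $\lceil cN\rceil$ samples, $r'=r/c$ and $r''=s$. $\square$

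### 6.2 Proof of the upper bound of Section 5

**Proof of Theorem 5.1.** *Validity.* The output $\widehat J=1$ never fails. If the algorithm passes Step 1, then $|f(\widehat P_N)-\widetilde Q|\le\widetilde Q/N$, so $W\ge\max w_{\widehat P_N}$. Outside the event in (6.4), Theorem 4.1(a) gives $\mathsf D(f(\widehat P_N)\|f(P))\le Wr_N$. By (6.2), $\mathsf D(\widetilde Q\|f(P))\le\rho$, so $f(P)$ is feasible in Step 3.

*Running time.* Step 1 minimizes a convex function over a rational polytope. By the Pythagorean and Pinsker inequalities, objective accuracy $N^{-4}$ suffices. Step 3 maximizes a linear function over a convex subset of $\Pi$. This subset contains $(1-1/N)\widetilde Q+\Pi/N$, because $\rho\ge2/N$. The ellipsoid method in the affine hull of $\Pi$ therefore solves both problems to the required accuracy in polynomial time [14].

*Competitiveness.* Fix $\varepsilon\le1/4$. Let $N\ge Cp_{\min}^{-8}$, $M=\lceil(b/a)N\rceil$ and $Q=f(P)$, and run the algorithm on $M$ samples with $t=rN$. Here $o(1)$ denotes quantities that vanish as $C\to\infty$, uniformly over $\mathcal C_=(a,b)$.

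By (6.3), with probability $1-o(1)$ we have $|\widehat P_M-P|\le M^{-1/4}P$, and then $\mathsf D(P\|\widehat P_M)\le2M^{-1/4}$. Theorem 4.1(a), applied with the weight $w_P$, and Pinsker's inequality give
$$\|f(\widehat P_M)-Q\|_\infty\le\sqrt b\,M^{-1/8}.$$
Since $\min Q\ge ap_{\min}$, we obtain $\widetilde Q=(1+o(1))Q$ pointwise. The algorithm therefore passes Step 1, with $W\le b+o(1)$, $r_M\le(a/b)r+o(1)$ and $\rho\le ar+o(1)$.

By (6.2), every $S$ that is feasible in Step 3 satisfies $\mathsf D(Q\|S)\le(1+\varepsilon)ar$ for large $C$. By convexity, $S_\varepsilon=(1-\varepsilon)S+\varepsilon Q$ satisfies $\mathsf D(Q\|S_\varepsilon)\le ar'$, where $r'=(1-\varepsilon^2)r$. Theorem 4.1(b) now gives
$$R(\theta,S)\le R(\theta,S_\varepsilon)+\varepsilon\le U_{r'}(\theta,P)+\varepsilon.$$
If a competitor reaches $\tau$ with probability at least $1/2$, then Proposition 4.2(b) gives $\min_\theta U_{r'}(\theta,P)\le\tau+\varepsilon$. Hence $\widehat J\le\tau+2\varepsilon+1/M$ with probability $1-o(1)$. Rescaling $\varepsilon$ completes the proof. $\square$

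### 6.3 Proofs of the lower bounds of Section 5

**Label Cover.** A game consists of a bipartite graph on $V_1\cup V_2$, finite alphabets $\Sigma$ and $\Omega$, and a map $\pi_{ij}:\Sigma\to\Omega$ for each edge $i\sim j$. Labels $\sigma_i\in\Sigma$ and $\omega_j\in\Omega$ satisfy this edge if $\pi_{ij}(\sigma_i)=\omega_j$. The *value* of the game is the largest fraction of edges satisfied by one labeling. We use the following consequence of the PCP theorem [3] and parallel repetition [19], in the regular form obtained from [13].

> For every $\delta>0$, it is NP-hard to distinguish games of value $1$ from games of value at most $\delta$. This holds for simple biregular graphs, with degrees and alphabets that depend only on $\delta$.

Let $m=|V_2|$, and let $\Delta$ be the degree of the vertices in $V_2$. There are $m\Delta$ edges, and $|V_1|\le m\Delta$. Let $Y$ be the set of families $y=(y_i)_{i\in V_1}$ of probability vectors on $\Sigma$. Define
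$$S_{j\omega}=\{(i,\sigma):i\sim j,\ \pi_{ij}(\sigma)=\omega\},\qquad A_{j\omega}(y)=\frac1\Delta\sum_{(i,\sigma)\in S_{j\omega}}y_{i\sigma},$$
$$\Phi(y)=\frac1m\sum_{j\in V_2}\max_\omega A_{j\omega}(y).$$
Then $\sum_\omega A_{j\omega}(y)=1$. The function $\Phi$ is convex. At a vertex of $Y$, that is, at a labeling of $V_1$, it is the best fraction of satisfied edges over all labelings of $V_2$. Hence $\Phi$ is at most the value of the game everywhere on $Y$.

Let $y^0\in Y$ be uniform. If $\Phi(y^0)>\delta$, the game is recognized in polynomial time as having value above $\delta$. We may therefore assume that $\Phi(y^0)\le\delta$.

**Parameters.** Write $\ell(q)=\log\frac q{1-q}$, and let $\mathrm{kl}$ be the binary relative entropy. Fix rationals with
$$0<\alpha<\mu<1,\qquad 0<p\le\tfrac12\le q_0<q_1<1,\qquad 0<\delta<\tfrac14,$$
and rationals $w_1,w_2>0$ with $\mu/w_1+(1-\mu)/w_2=1$. For a large integer $K$, put
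$$\gamma=\frac{q_1-\frac12}{1-2\delta},\qquad\eta=\frac{\alpha\gamma}K,\qquad\lambda=\ell(q_1)-\ell(p)>0 .$$
In this subsection, $o(\cdot)$ and $O(\cdot)$ refer to $K\to\infty$ with the other parameters fixed. All estimates are uniform in the game, so $K$ will be a constant.

**The constraint set.** For $z\in\mathbb R^{V_2}$, let $\bar z=\frac1m\sum_jz_j$ and $q(z)=\frac12+\gamma(\bar z-2\delta)$. The following table defines the cells of $\Xi$ and a signed measure $Q_{y,z}$ of total mass one.

| Group | Cells | Mass under $Q_{y,z}$ |
|---|---|---|
| 1 | $(k,+)$, $k=1,\dots,K$ | $\alpha q(z)/K$ |
| 1 | $(k,-)$, $k=1,\dots,K$ | $\alpha(1-q(z))/K$ |
| 1 | $\ast_0$ | $\mu-\alpha$ |
| 2 | label cells $(i,\sigma)\in V_1\times\Sigma$ | $\eta\,y_{i\sigma}/(m\Delta)$ |
| 2 | slack cells $(j,\omega)\in V_2\times\Omega$ | $\eta\,(z_j-A_{j\omega}(y))/m$ |
| 2 | vertex cells $j\in V_2$ | $\eta\,z_j/m$ |
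| 2 | $\ast_1$ | $(1-\mu)/2$ minus the mass of all vertex cells |
| 2 | $\ast_2$ | $(1-\mu)/2$ minus the mass of all label and slack cells |

The two groups always have masses $\mu$ and $1-\mu$. Let $\Pi_=$ be the set of nonnegative $Q_{y,z}$ with $y\in Y$, and let $\Pi_\ge$ be its subset on which $q(z)\ge\frac12$. The loss is the indicator of the cells $(k,+)$, so that $R(Q_{y,z})=\alpha q(z)$.

The set $\Pi_=$ is defined by subgroup proportions. With $H=V_2\cup\{\ast_1\}$, each of the sets
$$\{\ast_0\},\quad\{(k,+),(k,-)\},\quad\{i\}\times\Sigma,\quad H,\quad\{(k,-)\}\cup V_2,\quad\{(j,\omega)\}\cup S_{j\omega}\cup(H\setminus\{j\})$$
has a mass that does not depend on $(y,z)$. For the fifth set this uses $\eta=\alpha\gamma/K$. Conversely, given a distribution with these masses, read off $y$ and $z$ from its label and vertex cells. The constraints and normalization then force it to equal $Q_{y,z}$. The set $\Pi_\ge$ adds one interval constraint, namely that the cells $(k,+)$ have total mass in $[\alpha/2,1]$.

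Call the label, slack and vertex cells *light*. On $\Pi_=$ we have $q(z)\le1$ and thus $\bar z\le2\delta+1/(2\gamma)$. The light cells therefore have total mass at most
$$\nu:=\eta\Big(1+(|\Omega|+1)\big(2\delta+\tfrac1{2\gamma}\big)\Big)=O(1/K). \tag{6.6}$$

We take $\Pi=\Pi_=$ if $p=\frac12$, and $\Pi=\Pi_\ge$ if $p<\frac12$.

**The training distribution.** Put $z_j^0=\max_\omega A_{j\omega}(y^0)+2\delta-\Phi(y^0)$ and $Q^0=Q_{y^0,z^0}$. Then $q(z^0)=\frac12$ and
$$z_j^0\in[\delta,2],\qquad z_j^0-A_{j\omega}(y^0)\in[\delta,2]. \tag{6.7}$$
For large $K$, the measure $Q^0$ lies in $\Pi$ and has full support. Let $\bar w$ equal $w_1$ on group 1 and $w_2$ on group 2. Define the probability distribution $P^0$ by
$$P^0(k,+)=\frac{\alpha p}{Kw_1},\qquad P^0(k,-)=\frac{\alpha(1-p)}{Kw_1},\qquad P^0=\frac{Q^0}{\bar w}\ \text{ on all other cells}.$$
We have
$$\mathbb E_{Q_{y,z}}\big[\log(Q^0/P^0)\big]=\text{const}-\alpha\,\ell(p)\,q(z).$$
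This is constant if $p=\frac12$, and it is minimized over $\Pi_\ge$ at $Q^0$ if $p<\frac12$. So $Q^0/P^0$ is a supporting weight, and $f(P^0)=Q^0$. For fixed $K$, the instance and $P^0$ can be computed in polynomial time, and $1/p_{\min}$ is at most a constant times $m$.

The next two lemmas show that the costs of the direct and the indirect route are governed by
$$\varrho_0=\frac\alpha{w_1}\,\mathrm{kl}(p\|q_0),\qquad\varrho_1=\frac{\alpha\gamma\lambda}{w_2}.$$

**Lemma 6.1 (Soundness).** *If the game has value at most $\delta$, then $U_{\varrho_0}(P^0)\le\alpha q_0+o(1)$.*

**Proof.** Let $\mathsf D(P^0\|P)\le\varrho_0$. Then $P$ and $Q=f(P)=Q_{y,z}$ have full support. Write $q=q(z)$. We may assume that $q>q_0$.

Let $x_k=\log(P(k,+)/P(k,-))$, and let $\bar x$ be the average of the $x_k$. The function $x\mapsto\mathrm{kl}(p\|\ell^{-1}(x))$ is convex, and it is strictly increasing for $x\ge\ell(p)$. The chain rule and Jensen's inequality give
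$$\varrho_0\ge\mathsf D(P^0\|P)\ge\frac\alpha{w_1K}\sum_k\mathrm{kl}(p\|\ell^{-1}(x_k))\ge\frac\alpha{w_1}\,\mathrm{kl}(p\|\ell^{-1}(\bar x)).$$
Hence $\bar x\le\ell(q_0)$.

Put $\underline z_j=\max_\omega A_{j\omega}(y)\le z_j$. The average of $\underline z$ is $\Phi(y)\le\delta$, so $q(\underline z)<\frac12$. The segment from $\underline z$ to $z$ therefore contains a point $z'$ with $q(z')=q_0$, and $Q'=Q_{y,z'}$ belongs to $\Pi$. By (3.1),
$$0\le\sum_{\xi\in\Xi}\big(Q'(\xi)-Q(\xi)\big)\log\frac{Q(\xi)}{P(\xi)}. \tag{6.8}$$
The label cells and $\ast_0$ contribute zero. We bound the other contributions in turn.

- Since $\ell'\ge4$, the cells $(k,\pm)$ contribute
$$-\alpha(q-q_0)(\ell(q)-\bar x)\le-4\alpha(q-q_0)^2.$$
- On slack and vertex cells we have $0\le Q-Q'\le Q$. Because $\log x\le\sqrt x$, each such cell contributes at most $\sqrt{P(\xi)Q(\xi)}$. By the Cauchy–Schwarz inequality and (6.6), the total is at most $\sqrt\nu$.
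- The cells $\ast_1$ and $\ast_2$ gain mass, at most $\nu$ in total. For either cell $\xi$ and large $K$, we have $P^0(\xi)\ge(1-\mu)/(4w_2)$. Also $\varrho_0\ge\mathrm{kl}(P^0(\xi)\|P(\xi))\ge P^0(\xi)\log(1/P(\xi))-\log2$. So $\log(1/P(\xi))=O(1)$, and these two cells contribute at most $O(\nu)$.

Thus (6.8) yields $4\alpha(q-q_0)^2\le\sqrt\nu+O(\nu)=o(1)$, uniformly in $P$. $\square$

**Lemma 6.2 (Completeness).** *If the game has value $1$, then there is a distribution $P^1$ of full support with*
$$\mathsf D(P^0\|P^1)\le\varrho_1+o(1),\qquad R(f(P^1))=\alpha q_1+o(1).$$
*For each large $K$, its weights lie in $[1/B,B]$, where $B$ does not depend on the game.*

**Proof.** We first choose the I-projection and then construct a distribution that projects onto it.

Let the labels $(\sigma_i)$ and $(\omega_j)$ satisfy every edge, and let $y^*\in Y$ be the vertex given by $(\sigma_i)$. Put
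$$y^1=\Big(1-\frac1K\Big)y^*+\frac1K\,y^0,\qquad z^1_j=A_{j\omega_j}(y^1)+e^{-K\lambda},\qquad Q^1=Q_{y^1,z^1}.$$
We have $A_{j\omega_j}(y^1)\ge1-1/K$, and $A_{j\omega}(y^1)\le1/K$ for $\omega\ne\omega_j$. Hence $z_j^1=1+o(1)$ and $q(z^1)=q_1+o(1)$. For large $K$, the measure $Q^1$ lies in $\Pi$ and has full support.

Let $v(i,\sigma)$ be the number of neighbors $j$ of $i$ with $\pi_{ij}(\sigma)\ne\omega_j$. Define $h:\Xi\to\mathbb R$ by
$$h(k,+)=\log\frac{q_1}p,\qquad h(k,-)=\log\frac{1-q_1}{1-p},\qquad h(j,\omega_j)=-K\lambda,\qquad h(i,\sigma)=K\lambda\,v(i,\sigma),$$
and $h=0$ elsewhere. With $\bar A(y)=\frac1m\sum_jA_{j\omega_j}(y)$, we have
$$\frac1{m\Delta}\sum_{i,\sigma}y_{i\sigma}\,v(i,\sigma)=1-\bar A(y).$$
Therefore
$$\mathbb E_{Q_{y,z}}[h]=\text{const}+\lambda\alpha\gamma\,\bar z-K\lambda\eta\,\big(\bar z-\bar A(y)\big)+K\lambda\eta\,\big(1-\bar A(y)\big),$$
which is constant because $K\eta=\alpha\gamma$. The mean of $\log\bar w$ is also constant on $\Pi$. Put
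$$\bar P=Q^1e^{-h}/\bar w,\qquad Z=\bar P(\Xi),\qquad P^1=\bar P/Z .$$
Then $Z\bar we^h$ is a supporting weight for $P^1$. So $f(P^1)=Q^1$, which proves the claim about the risk.

It remains to bound the divergence. Let $u=\bar P/P^0$ and $\varphi(u)=u-1-\log u$. From $\log Z\le Z-1$ we obtain
$$\mathsf D(P^0\|P^1)\le\sum_\xi P^0(\xi)\,\varphi(u(\xi)).$$
We split this sum into three parts.

- On the cells $(k,\pm)$, $\ast_0$, $\ast_1$ and $\ast_2$ we have $u=1+o(1)$. They contribute $o(1)$.
- On slack and vertex cells, (6.7) gives $u\in[\frac14,\frac2\delta]$ for $K\ge4$. On the cell $(j,\omega_j)$ this holds because $e^{-h}$ cancels the slack $e^{-K\lambda}$. These cells have $P^0$-mass $O(1/K)$, so they contribute $o(1)$.
- On label cells, $u=|\Sigma|\,y^1_{i\sigma}\,e^{-K\lambda v(i,\sigma)}$, with $|\Sigma|\,y^1_{i\sigma}\in[1/K,|\Sigma|]$. Thus $\varphi(u)\le|\Sigma|+\log K+K\lambda\deg(i)$. Since $P^0(\{i\}\times\Sigma)=\eta/(w_2m\Delta)$ and $\sum_i\deg(i)=m\Delta$, these cells contribute at most
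$$\frac\eta{w_2}\big(|\Sigma|+\log K\big)+\frac{K\eta\lambda}{w_2}=\varrho_1+o(1).$$

This proves the divergence bound. The same estimates on $u$ give $Z=1+o(1)$. For fixed $K$, the function $h$ is bounded independently of the game, because the degrees are. The weights $Z\bar we^h$ are therefore bounded above and below as claimed. $\square$

**Proof of Proposition 5.1.** We first choose the parameters so that
$$c\varrho_1<r<\varrho_0. \tag{6.9}$$

*Case (a).* Take $p=\frac12$, $w_1=a$, $w_2=b$ and $\mu=a(b-1)/(b-a)$. The weights of $P^0$ are then $a$ and $b$, so the pair lies in $\mathcal C_=(a,b)$. We have
$$\frac{\varrho_0}{\varrho_1}=\frac ba\,(1-2\delta)\,\frac{\mathrm{kl}(\frac12\|q_0)}{(q_1-\frac12)\,\ell(q_1)} .$$
As $q\uparrow1$, both $\mathrm{kl}(\frac12\|q)$ and $(q-\frac12)\ell(q)$ are asymptotic to $\frac12\log\frac1{1-q}$. Since $c<b/a$, we can choose $q_0$ close to $1$, then $q_1$ close to $q_0$, and then $\delta$ small, so that
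$$\varrho_0/\varrho_1>c\qquad\text{and}\qquad(\mu/a)\,\mathrm{kl}(\tfrac12\|q_0)>r.$$
Both $\varrho_0$ and $\varrho_1$ are proportional to $\alpha$. Choosing $\alpha\in(0,\mu)$ with $\varrho_0$ slightly above $r$ gives (6.9).

*Case (b).* Take $w_1=w_2=1$, $\mu=\frac12$, $\alpha=\frac14$, $\delta=\frac18$ and $q_0=\frac12$. Choose $p<\frac12$ so close to $\frac12$ that the weights $1/(2p)$ and $1/(2(1-p))$ lie in $[a,b]$. The pair then lies in $\mathcal C_\ge(a,b)$. Put $\bar r=\varrho_0=\frac14\mathrm{kl}(p\|\frac12)>0$. Since $\varrho_1\to0$ as $q_1\downarrow\frac12$, we can satisfy (6.9) for every $r<\bar r$ and every $c$.

In both cases set $g=\alpha(q_1-q_0)/4$, $\tau=\alpha q_0+g$ and $r_{\rm no}=\varrho_0$, and choose $r_{\rm yes}\in(\varrho_1,r/c)$. Note that $\tau+2g=\alpha q_1-g$. For a sufficiently large constant $K$, Lemma 6.1 shows that games of value at most $\delta$ give No pairs, and Lemma 6.2 shows that games of value $1$ give Yes pairs. $\square$

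**Proof of Theorem 5.2.** Given a pair $(\mathcal I,P)$ from Proposition 5.1, let $N$ be a sufficiently large polynomial in $|\mathcal I|+1/p_{\min}$. Draw $M=\lceil cN\rceil$ samples from $P$, run the tractable certificate with $t=rN$, and answer No if and only if $\widehat J\le\tau+g$. This takes polynomial time, with an arbitrarily small error in the sampling.

For a No pair, Proposition 4.2(c) with $r'=r$ and $r''=r_{\rm no}$ supplies a valid certificate that reaches $\tau$ from $N$ samples with probability at least $3/4$. Competitiveness with $\varepsilon=\min\{g,\frac14\}$ then gives $\widehat J\le\tau+g$ with probability at least $3/4$.

For a Yes pair, fix $r''\in(r_{\rm yes},r/c)$, so that $t\ge r''M$ for large $N$. The certificate satisfies (3.4) at $\widetilde P$, whose weights lie in $[1/B,B]$. Proposition 4.2(a), applied with $M$ samples, gives $\widehat J\ge R(f(\widetilde P))\ge\tau+2g$ with probability at least $3/4$.

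The procedure therefore solves an NP-hard problem with bounded error, and $\mathsf{NP}\subseteq\mathsf{BPP}$. $\square$

## References

[1] S. Agrawal, W. M. Koolen and S. Juneja. Optimal best-arm identification methods for tail-risk measures. *NeurIPS*, 2021.

[2] M. Albertus and P. Berthet. Auxiliary information: the raking-ratio empirical process. arXiv:1803.06907.

[3] S. Arora, C. Lund, R. Motwani, M. Sudan and M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM*, 1998.

[4] R. R. Bahadur. Rates of convergence of estimates and test statistics. *Ann. Math. Statist.*, 1967.

[5] A. Bennouna and B. Van Parys. Learning and decision-making with data: optimal formulations and phase transitions. arXiv:2109.06911.

[6] Q. Berthet and P. Rigollet. Complexity theoretic lower bounds for sparse principal component detection. *COLT*, 2013.

[7] A. Blum and A. Kalai. Universal portfolios with and without transaction costs. *Machine Learning*, 1999.

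[8] T. Cover and J. Thomas. *Elements of Information Theory*, 2nd ed. Wiley, 2006.

[9] I. Csiszár. I-divergence geometry of probability distributions and minimization problems. *Ann. Probab.*, 1975.

[10] W. E. Deming and F. F. Stephan. On a least squares adjustment of a sampled frequency table when the expected marginal totals are known. *Ann. Math. Statist.*, 1940.

[11] J. Duchi, P. Glynn and H. Namkoong. Statistics of robust optimization: a generalized empirical likelihood approach. arXiv:1610.03425.

[12] S. Eckstein and M. Nutz. Quantitative stability of regularized optimal transport and convergence of Sinkhorn's algorithm. *SIAM J. Math. Anal.*, 2022.

[13] U. Feige. A threshold of ln n for approximating set cover. *J. ACM*, 1998.

[14] M. Grötschel, L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[15] J. Hainmueller. Entropy balancing for causal effects. *Political Analysis*, 2012.

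[16] P. Hansen, B. Jaumard and G. Savard. New branch-and-bound rules for linear bilevel programming. *SIAM J. Sci. Stat. Comput.*, 1992.

[17] W. Hoeffding. Asymptotically optimal tests for multinomial distributions. *Ann. Math. Statist.*, 1965.

[18] M. Li, D. Kuhn and T. Sutter. Towards optimal offline reinforcement learning. arXiv:2503.12283.

[19] R. Raz. A parallel repetition theorem. *SIAM J. Comput.*, 1998.

[20] T. Sutter, A. Krause and D. Kuhn. Robust generalization despite distribution shift via minimum discriminating information. arXiv:2106.04443.

[21] T. Sutter, B. Van Parys and D. Kuhn. A Pareto dominance principle for data-driven optimization. *Operations Research*, 2024.

[22] B. Van Parys, P. Mohajerin Esfahani and D. Kuhn. From data to decisions: distributionally robust optimization is optimal. *Management Science*, 2021.

[23] Q. Zhao and D. Percival. Entropy balancing is doubly robust. *J. Causal Inference*, 2017.
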